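# Recovering the parameters of unobserved fast variables in the two-layer Lorenz 96 model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks whether the fast damping rates in the Chen–Majda two-layer Lorenz 96 model can be recovered when no fast variable is observed. We take the forcing to be known and allow arbitrary parameters and initial state. We prove that if one of three adjacent slow variables is not eventually monotone, then six adjacent slow variables, observed on any time interval, determine the number, rates and couplings of the fast variables at one of the three sites. Persistent excitation is not assumed: it is deduced from the equations by a valuation argument. For the homogeneous model on its attractor, provided no slow variable vanishes identically, any six adjacent slow variables determine all parameters and the whole state if and only if the solution is not an equilibrium. A relaxation least squares scheme recovers the parameters of an excited site in one update, without differentiating the data. It tolerates small bounded noise as long as the three sites do not come to rest. Finally, at all sufficiently large forcing the attractor is a single equilibrium, on which the fast parameters are not identifiable.

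## 1. Introduction

Martinez, Murri and Whitehead [8] analyze two nudging-based algorithms for parameter estimation, relaxation Newton iteration (RNI) and relaxation least squares (RLS). Their main example is a two-layer Lorenz 96 model from [6], in which each of $N$ slow variables is coupled to $J$ fast ones. With all slow variables observed, their algorithms recover the slow damping rates. A fast rate is recovered only if its own fast variable is observed too, and convergence requires certain matrices to be invertible along the run.

The fast variables stand for unresolved scales, so it is natural to ask what can be learned without observing them. We show that, when the forcing is known, oscillation of the slow variables is enough. The key result is Theorem 2.1: if one of three adjacent slow variables oscillates, then at least one of their squares satisfies no linear differential equation with constant coefficients. This holds for all parameter values, and the oscillation may be chaotic, periodic or damped.

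It follows that six adjacent slow variables determine all parameters at one of those three sites, including $J$ (Theorem 3.1). If the sites share a common fast layer up to known coupling factors, as in the simulations of [8], the same data determine that layer (Theorem 3.2). If moreover each slow variable has $J+1$ zeros that are not zeros of the next one, they determine every slow damping rate and the whole state. For $N=40$ and $J=5$, six observed functions then determine 50 parameters and 240 state variables.

The statements about distant sites are uniqueness results only. For the three central sites we also give an algorithm and a stability estimate (Theorems 4.1 and 4.2).

### 1.1 Connection to continuous data assimilation

RNI and RLS originate in [5] and [12], and both build on the nudging algorithm of [3]. The recent analysis of Newey and Whitehead [11, Assumption 2.2] also requires the unknown parameters to appear only in the equations of observed variables. Ahmad, Biswas and Hoffman [1] drop this restriction by minimizing a time-averaged loss, and prove stability for Lorenz 63 under nondegeneracy conditions. Martinez, Strikwerda and Wan [9] develop a computable excitation criterion for one parameter, the viscosity in the Navier–Stokes equations. For the two-layer Lorenz 96 model, Wang, Carlson and Hoffmann [15] estimate a slow damping rate numerically and presume its identifiability.

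### 1.2 Other approaches to identifiability

Eliminating hidden variables to obtain an input–output relation is a standard method [7]. It usually yields identifiability for generic initial states, as in Proposition 3.3 below. Such a result says nothing about the attractor, which here has zero volume.

It is also classical that a linear system is identifiable from an input with sufficiently many frequencies [4], and that filters remove the need to differentiate data [16]. Lemma 2.1 and our algorithm are versions of these ideas. The difficulty is that the input to the fast variables is generated by the system itself, and the new contribution is the proof that this input is rich enough. Our tool, the extension of a valuation to fields generated by integration, follows the ideas of Rosenlicht [13]; see also [2].

### 1.3 Organization of the paper

Section 2 proves the excitation theorem and Section 3 deduces identifiability. Section 4 derives and analyzes the algorithm. Section 5 describes regimes in which recovery is impossible, and Section 6 concludes.

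## 2. Excitation in the two-layer Lorenz 96 model

### 2.1 Standing assumptions

Let $N\ge4$ and $J\ge1$, with the index $k$ taken modulo $N$ and $1\le j\le J$. The model is

$$
\begin{aligned}
\dot u_k&=u_{k-1}(u_{k+1}-u_{k-2})+u_k\sum_{j=1}^J\gamma_{k,j}v_{k,j}-d_ku_k+F,\\
\dot v_{k,j}&=-d_{k,j}v_{k,j}-\gamma_{k,j}u_k^2 .
\end{aligned}\tag{2.1}
$$

Throughout, $d_k,d_{k,j},\gamma_{k,j}>0$, and the rates $d_{k,1},\dots,d_{k,J}$ at each site are distinct. Positivity of the couplings and distinctness of the rates are normalizations. The sign of a coupling can be absorbed into $v_{k,j}$, and fast variables with equal rates act on $u_k$ as a single variable. Parameters at a site are always understood up to relabelling $j$.

The quadratic terms conserve $|u|^2+|v|^2$, so there is an absorbing ball (cf. [8, Lemma 3.1]). Every solution is therefore bounded and real analytic on $[0,\infty)$. The global attractor is the union of the solutions that are defined and bounded on $\mathbb R$.

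> **Problem.** Given $F$ and a few of the functions $u_k$ on a time interval, determine $J$, $d_k$, $d_{k,j}$ and $\gamma_{k,j}$, without knowing the initial state.

### 2.2 Elimination of the fast variables

Write $D=d/dt$ and

$$
b_k=u_{k-1}(u_{k+1}-u_{k-2})+F,\qquad g_k=d_k-\sum_j\gamma_{k,j}v_{k,j}.
$$

The slow equation becomes

$$
\dot u_k=b_k-g_ku_k. \tag{2.2}
$$

The fast parameters at site $k$ are encoded in the poles and residues of

$$
H_k(s)=\sum_j\frac{\gamma_{k,j}^2}{s+d_{k,j}}=\frac{P_k(s)}{Q_k(s)},\qquad Q_k(s)=\prod_j(s+d_{k,j}).
$$

The polynomials $P_k$ and $Q_k$ are coprime, because the residues are nonzero. Moreover, **$P_k$ has only real zeros**, because

$$
\operatorname{Im}H_k(s)=-\operatorname{Im}s\,\sum_j\frac{\gamma_{k,j}^2}{|s+d_{k,j}|^{2}}.
$$

Applying $Q_k(D)$ to $g_k$ and using the fast equations gives

$$
Q_k(D)g_k=P_k(D)u_k^2+d_kQ_k(0). \tag{2.3}
$$

An *exponential polynomial* is a finite sum $\sum p_\lambda(t)e^{\lambda t}$ with $\lambda\in\mathbb C$ and polynomial coefficients $p_\lambda$. We call site $k$ *excited* if $u_k^2$ is not an exponential polynomial. By analyticity, this means that no nonzero polynomial in $D$ annihilates $u_k^2$ on any interval.

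**Lemma 2.1.** *Let site $k$ be excited. Suppose that $A(D)g_k=B(D)u_k^2+c$ on an interval, for polynomials $A,B$ and a constant $c$. Then $AP_k=BQ_k$ and $c=A(0)d_k$. In particular, $Q_k$ divides $A$.*

*Proof.* Applying $Q_k(D)$ and using (2.3) yields

$$
(AP_k-BQ_k)(D)\,u_k^2=Q_k(0)\,\big(c-A(0)d_k\big).
$$

One more differentiation shows that $s(AP_k-BQ_k)(s)$ is the zero polynomial. Hence both sides vanish. The last claim follows from coprimality. ∎

### 2.3 Expansions in exponentials

We need a notion of highest frequency for functions built from exponential polynomials by square roots and repeated integration. Formal series provide one.

Let $\mathcal M$ be the field of fractions of the ring of complex-valued real analytic functions on $(0,\infty)$. It is a differential field whose constants are $\mathbb C$. Let $\mathcal E\subset\mathcal M$ be the subfield generated by the exponential polynomials.

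Let $\Bbbk_0=\mathbb C((t^{-1/2}))$ be the field of formal Laurent series in $t^{-1/2}$, with derivation $d/dt$. A *coefficient field* is a differential field $\Bbbk\supset\Bbbk_0$ on which $D+\lambda$ is bijective for every $\lambda\in\mathbb C\setminus\{0\}$. The field $\Bbbk_0$ is one, with

$$
(D+\lambda)^{-1}=\sum_{n\ge0}\lambda^{-n-1}(-D)^n.
$$

Order the additive group $\mathbb C$ lexicographically, comparing imaginary parts first and real parts second. Let $\mathbb S(\Bbbk)$ consist of the formal sums $\sum c_\lambda e^{\lambda t}$, with $c_\lambda\in\Bbbk$, for which every nonempty subset of $\{\lambda:c_\lambda\neq0\}$ has a largest element.

We use two standard facts about such Hahn series ([10]; [2, Chapter 3]). First, $\mathbb S(\Bbbk)$ is a field. Second, any formal power series can be evaluated at an element $h$ whose exponents are all negative in this order. In particular, such a $1+h$ has a square root, given by the binomial series. We equip $\mathbb S(\Bbbk)$ with the derivation

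$$
D\sum c_\lambda e^{\lambda t}=\sum\big((D+\lambda)c_\lambda\big)e^{\lambda t}.
$$

Call a differential field $K$ with $\mathcal E\subset K\subset\mathcal M$ *expandable* if, for some coefficient field $\Bbbk$, there is a differential field embedding $\iota:K\to\mathbb S(\Bbbk)$ that sends each exponential polynomial to itself. The field $\mathcal E$ is expandable, since the functions $t^ne^{\lambda t}$ are linearly independent.

**Lemma 2.2.** *Let $K$ be expandable and let $f\in\mathcal M$. If $f^2$ is an exponential polynomial, or if $Df\in K$, then $K(f)$ is expandable.*

*Proof.* We may assume $f\notin K$.

Suppose first that $f^2$ is an exponential polynomial. Factor out its largest exponent:

$$
\iota(f^2)=p(t)e^{\lambda t}(1+h),
$$

where $p$ is a nonzero polynomial and $h$ has only negative exponents. Since $p$ has a square root in $\Bbbk_0$, the series $\iota(f^2)$ has a square root $\phi\in\mathbb S(\Bbbk)$. The polynomial $Y^2-f^2$ is irreducible over $K$, so $\iota f=\phi$ extends the embedding. The identities $Df=D(f^2)/(2f)$ and $D\phi=D(\phi^2)/(2\phi)$ show that $K(f)$ is a differential field and that the extension commutes with $D$.

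Now suppose that $Df\in K$. Then $f$ is transcendental over $K$. Indeed, if it had minimal polynomial $Y^n+aY^{n-1}+\cdots$, differentiation would give a relation of lower degree, in which the coefficient of $f^{n-1}$ is $D(nf+a)$. This coefficient must vanish, so $nf+a\in\mathbb C$ and $f\in K$, a contradiction.

Write $\iota(Df)=\sum c_\lambda e^{\lambda t}$. Introduce a new indeterminate $X$, and give $\Bbbk'=\Bbbk((X^{-1}))$ the derivation

$$
D\sum a_nX^n=\sum\big(Da_n+(n+1)c_0a_{n+1}\big)X^n,
$$

so that $DX=c_0$. For $\lambda\ne0$, the equation $(D+\lambda)a=b$ in $\Bbbk'$ is solved uniquely, one coefficient at a time, starting from the highest power of $X$. Thus $\Bbbk'$ is a coefficient field. The series

$$
\phi=X+\sum_{\lambda\ne0}\big((D+\lambda)^{-1}c_\lambda\big)e^{\lambda t}\in\mathbb S(\Bbbk')
$$

satisfies $D\phi=\iota(Df)$.

Comparing the coefficients of each $e^{\lambda t}$ shows that $X$ is transcendental over $\mathbb S(\Bbbk)$. So is $\phi$, because $\phi-X\in\mathbb S(\Bbbk)$. Therefore $\iota f=\phi$ defines the required extension. ∎

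Fix an expandable field $K$ and an embedding $\iota$. For nonzero $f\in K$, let $\omega(f)$ be the imaginary part of the largest exponent of $\iota f$, and set $\omega(0)=-\infty$. Then:

- **(W1)** $\omega(fh)=\omega(f)+\omega(h)$. Also $\omega(f+h)\le\max\{\omega(f),\omega(h)\}$, with equality if $\omega(f)\neq\omega(h)$.
- **(W2)** $\omega(A(D)f)\le\omega(f)$ for every polynomial $A$.
- **(W3)** Equality holds in (W2) if $\omega(f)>0$ and $A$ is nonzero with only real zeros.

The first two properties are immediate. For (W3), let $c_\lambda e^{\lambda t}$ be the leading term of $\iota f$, and let $\sigma$ be real. Then $\lambda\ne\sigma$, so $(D+\lambda-\sigma)c_\lambda\ne0$. Hence each factor $D-\sigma$ preserves the largest exponent.

### 2.4 The excitation theorem

We say that $u_k$ *oscillates* if it is not monotone on any half-line $[T,\infty)$. A triple of adjacent sites $\{m-1,m,m+1\}$ is *active* if at least one of the following holds:

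- **(A1)** one of $u_{m-1},u_m,u_{m+1}$ oscillates;
- **(A2)** the solution lies on the attractor, and one of $u_{m-1},u_m,u_{m+1}$ is nonconstant.

**Theorem 2.1.** *For every choice of parameters and every solution of (2.1), each active triple contains an excited site.*

*Proof.* Suppose that $u_{m-1}^2,u_m^2,u_{m+1}^2$ are exponential polynomials. We show that the triple is not active.

*Step 1: choice of a field.* By Lemma 2.2, some expandable field contains $u_{m-1},u_m,u_{m+1}$. Among all such fields, choose one, $K$, that contains as many of the $N(J+1)$ components of the solution as possible. If $u_k\in K$, then

$$
D\big(e^{d_{k,j}t}v_{k,j}\big)=-\gamma_{k,j}e^{d_{k,j}t}u_k^2\in K .
$$

By Lemma 2.2 and maximality, $v_{k,j}\in K$ for all $j$. Consequently, whenever $u_k\in K$, we have $g_k\in K$ and

$$
R_k:=\dot u_k+g_ku_k-F=u_{k-1}(u_{k+1}-u_{k-2})\in K. \tag{2.4}
$$

*Step 2: the fast variables triple the frequency.* We claim that

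$$
u_k\in K,\quad\omega(u_k)>0\quad\Longrightarrow\quad\omega(R_k)\ge3\,\omega(u_k). \tag{2.5}
$$

Since $P_k$ has only real zeros, (W3) and (W1) show that the right side of (2.3) has frequency $2\omega(u_k)$. By (W2), $\omega(g_k)\ge2\omega(u_k)$, so $\omega(g_ku_k)\ge3\omega(u_k)$. On the other hand, $\omega(\dot u_k-F)\le\omega(u_k)$. Now (W1) gives (2.5).

*Step 3: propagation around the ring.* Regard $(u_k)$ as a periodic sequence indexed by $\mathbb Z$. Let $S$ be the largest interval of integers that contains $m-1,m,m+1$ and on which $u_k\in K$. We claim that every $k\in S$ satisfies

$$
u_k=0,\qquad\text{or}\qquad R_k=0,\qquad\text{or}\qquad k-2,\,k-1,\,k+1\in S. \tag{2.6}
$$

This is clear if $S=\mathbb Z$. Otherwise, by periodicity, $S=\{p,\dots,q\}$ with $q\ge p+2$, and $u_{p-1},u_{q+1}\notin K$. By (2.4), both

$$
R_q=u_{q-1}(u_{q+1}-u_{q-2})\qquad\text{and}\qquad R_{p+1}=u_p(u_{p+2}-u_{p-1})
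$$

belong to $K$. If $u_{q-1}\ne0$, the first identity could be solved for $u_{q+1}$ in $K$. Hence $u_{q-1}=0$ and $R_q=0$. Likewise $u_p=0$ and $R_{p+1}=0$. This proves (2.6) for $k=p,p+1,q$, and the third alternative holds for all other $k\in S$.

*Step 4: a maximum principle.* Let $\Omega=\max_{k\in S}\omega(u_k)$, attained at $k$, and suppose that $\Omega>0$. By (2.5), $\omega(R_k)\ge3\Omega$. In particular, neither $u_k$ nor $R_k$ is zero, so the third alternative in (2.6) holds. The product formula in (2.4) then gives $\omega(R_k)\le2\Omega$, a contradiction. Hence $\Omega\le0$.

*Step 5: conclusion.* Let $k\in\{m-1,m,m+1\}$. No exponent of $u_k^2$ has positive imaginary part. Since $u_k^2$ is real, its exponents come in conjugate pairs, so all of them are real.

A nonzero real exponential polynomial with real exponents has constant sign for large $t$. Applying this to $u_k^2$ and to its derivative shows that $u_k$ is eventually monotone, so (A1) fails. If the solution lies on the attractor, then $u_k^2$ is bounded on $\mathbb R$ and has real exponents, so it is constant. Thus (A2) fails too. ∎

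Active triples are easy to find.

**Lemma 2.3.**

1. *A solution that does not converge to an equilibrium has an active triple.*
2. *If a solution on the attractor is not an equilibrium, and no $u_k$ vanishes identically, then every triple is active.*

*Proof.* If no slow variable oscillates, then each one converges, by boundedness. The fast equations show that $v$ converges too, and the limit is an equilibrium. This proves part 1.

For part 2, suppose that $u_{k-2},u_{k-1},u_k$ are constant. Boundedness on $\mathbb R$ forces each $v_{k,j}$ to be constant, so $b_k$ is constant by (2.2). Since $u_{k-1}\ne0$, the function $u_{k+1}$ is constant. Continuing around the ring shows that the solution is an equilibrium. ∎

## 3. Identifiability from the slow variables

A *competitor* is a solution $(\tilde u,\tilde v)$ of a second system of the form (2.1), with the same $N$ and $F$. Its number $\tilde J$ of fast variables, its other parameters and its initial state are arbitrary, subject to the standing assumptions. It *agrees at site $k$* if $\tilde u_k=u_k$ on some open time interval, and hence for all times.

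**Theorem 3.1.** *Let site $k$ be excited, and let a competitor agree at sites $k-2,\dots,k+1$. Then*

$$
\tilde J=J,\qquad \tilde d_k=d_k,\qquad \tilde d_{k,j}=d_{k,j},\qquad\tilde\gamma_{k,j}=\gamma_{k,j},\qquad\tilde v_{k,j}=v_{k,j}\quad(1\le j\le J).
$$

*In particular, if $\{m-1,m,m+1\}$ is active and a competitor agrees at the six sites $m-3,\dots,m+2$, then this conclusion holds for at least one $k$ in the triple.*

*Proof.* We have $\tilde b_k=b_k$ and $u_k\not\equiv0$, so (2.2) gives $\tilde g_k=g_k$. Apply Lemma 2.1 to the competitor's version of (2.3). It gives $\tilde H_k=H_k$ and $\tilde d_k=d_k$. Comparing poles and residues identifies $J$, the rates and the couplings.

The fast equations now give $\tilde v_{k,j}-v_{k,j}=c_je^{-d_{k,j}t}$ for constants $c_j$. Since $\tilde g_k=g_k$, we have $\sum_j\gamma_{k,j}c_je^{-d_{k,j}t}=0$, so every $c_j$ vanishes. The final assertion follows from Theorem 2.1. ∎

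Under the hypotheses of Lemma 2.3(2), the slow variables therefore determine all parameters at no fewer than $N/3$ sites.

We say that the model has a *common fast layer* if

$$
d_{k,j}=\delta_j,\qquad\gamma_{k,j}=a_k\gamma_j,
$$

with known factors $a_k>0$. The slow rates $d_k$ may still depend on $k$. The model is *homogeneous* if, in addition, $a_k=1$ and $d_k$ is independent of $k$.

**Theorem 3.2.** *Let the model and a competitor have common fast layers with the same factors $a_k$. Suppose that $\{m-1,m,m+1\}$ is active and that the competitor agrees at sites $m-3,\dots,m+2$. Then $\tilde J=J$, $\tilde\delta_j=\delta_j$ and $\tilde\gamma_j=\gamma_j$ for all $j$.*

*Suppose also that no $u_k$ vanishes identically, and that one of the following holds:*

- *(a) the competitor agrees at every site;*
- *(b) each $u_k$ has at least $J+1$ zeros in $[0,\infty)$ that are not zeros of $u_{k+1}$;*
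- *(c) both systems are homogeneous and both solutions lie on their attractors.*

*Then all parameters coincide, and $(\tilde u,\tilde v)=(u,v)$.*

*Proof.* The first assertion follows from Theorem 3.1. For the second, suppose that the competitor agrees at $k-2,k-1,k$. Then $\tilde v_{k,j}-v_{k,j}=c_je^{-\delta_jt}$, so

$$
\tilde g_k-g_k=(\tilde d_k-d_k)-\sum_j\gamma_{k,j}c_je^{-\delta_jt}. \tag{3.1}
$$

Subtracting the two versions of (2.2) gives

$$
u_{k-1}(\tilde u_{k+1}-u_{k+1})=(\tilde g_k-g_k)\,u_k. \tag{3.2}
$$

We claim that all coefficients on the right of (3.1) vanish.

In case (a), equation (3.2) gives $\tilde g_k=g_k$, and the claim follows. In case (b), it shows that (3.1) has $J+1$ distinct zeros. By Rolle's theorem, a nontrivial combination of $J+1$ distinct real exponentials has at most $J$ zeros, so the claim follows again. In case (c), Theorem 3.1 and homogeneity give $\tilde d_k=d_k$, while boundedness on $\mathbb R$ gives $c_j=0$.

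Thus $\tilde d_k=d_k$ and $\tilde v_{k,j}=v_{k,j}$. Since $u_{k-1}\not\equiv0$, equation (3.2) also gives $\tilde u_{k+1}=u_{k+1}$. Induction around the ring completes the proof. ∎

Combining case (c) with Lemma 2.3(2) and Section 5.1 gives a sharp statement. *Among homogeneous models on their attractors, a solution with no identically zero slow variable is determined, together with its parameters, by any six adjacent slow variables if and only if it is not an equilibrium.*

If we are willing to discard a null set of initial states, then every site is excited, even when all parameters depend on $k$.

**Proposition 3.3.** *For every choice of parameters and almost every initial state, all sites are excited. For these states the slow variables determine $J$ and all $N(2J+1)$ parameters.*

*Proof.* Fix $k$, put $q=u_k^2$, and let

$$
W_n=\det\big[q^{(i+l)}(0)\big]_{i,l=0}^n .
$$

This is a polynomial in the initial state. If $q$ is an exponential polynomial, then $W_n$ vanishes at that state for some $n$. It therefore suffices to show that no $W_n$ is the zero polynomial.

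The polynomial $q^{(i)}(0)$ has degree at most $i+2$. Its part of degree $i+2$ is the same derivative computed for the system with no damping or forcing. Hence the part of $W_n$ of degree $(n+1)(n+2)$ is the corresponding determinant for that system. With $\kappa^2=\sum_j\gamma_{k,j}^2$, that system has the solution

$$
u_k=\operatorname{sech}\kappa t,\qquad v_{k,j}=-\frac{\gamma_{k,j}}{\kappa}\tanh\kappa t,
$$

with all other components zero. The derivatives of $\operatorname{sech}^2\kappa t$ have poles of different orders, so they are linearly independent. Since they are analytic, their Wronskian is nonzero at some real time. Thus $W_n\not\equiv0$. The last assertion follows from Theorem 3.1. ∎

**Remark 1.** Proposition 3.3 does not imply Theorem 2.1. On the attractor every $v_{k,j}$ is nonpositive, so the divergence $-\sum g_k-\sum d_{k,j}$ of the vector field is negative there. The attractor is thus a null set, and an estimator that runs for a long time sees only states close to it.

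## 4. A relaxation least squares algorithm for the fast parameters

### 4.1 Derivation of the algorithm

Fix a site $k$, a relaxation parameter $\mu>0$, and a window $I=[t_0,t_0+\tau]$ of positive length on which $u_k$ has no zero. Define the relaxation operator

$$
(\mathcal Rf)(t)=\mu\int_{t_0}^te^{-\mu(t-s)}f(s)\,ds .
$$

By (2.2), the function $\ell=\log|u_k|$ satisfies $\dot\ell=b_k/u_k-g_k$. We delete the unknown term $g_k$ and nudge what remains:

$$
\frac{d\tilde\ell}{dt}=\frac{b_k}{u_k}-\mu(\tilde\ell-\ell),\qquad\tilde\ell(t_0)=\ell(t_0).
$$

The feedback term $x_0=\mu(\tilde\ell-\ell)$ satisfies $\dot x_0=\mu(g_k-x_0)$ and $x_0(t_0)=0$. Hence $x_0=\mathcal Rg_k$. In terms of the data,

$$
x_0=\mathcal R(b_k/u_k)-\mu(1-\mathcal R)\big(\ell-\ell(t_0)\big), \tag{4.1}
$$

which involves $u_{k-2},\dots,u_{k+1}$ and none of their derivatives.

Given a trial order $n\ge1$, set $x_i=\mathcal R^ix_0$ and $y_i=\mathcal R^{i+1}u_k^2$ for $1\le i\le n$. The algorithm minimizes

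$$
\Big\|\,x_0-\sum_{i=1}^n(\alpha_ix_i+\beta_iy_i)-c-\sum_{i=0}^n\pi_i(t-t_0)^ie^{-\mu(t-t_0)}\Big\|_{L^2(I)} \tag{4.2}
$$

over the $3n+2$ real coefficients $\theta=(\alpha,\beta,c,\pi)$. Let $\mathcal K$ be the Gram matrix of this linear least squares problem. From a minimizer, form

$$
\hat Q(s)=\Big(1+\frac s\mu\Big)^n-\sum_{i=1}^n\alpha_i\Big(1+\frac s\mu\Big)^{n-i},\qquad
\hat P(s)=\sum_{i=1}^n\beta_i\Big(1+\frac s\mu\Big)^{n-i}.
$$

The estimate of $H_k$ is $\hat P/\hat Q$, and the estimate of $d_k$ is $c/\hat Q(0)$. The fast rates and couplings are read off from the poles and residues of $\hat P/\hat Q$.

### 4.2 Analysis of the algorithm

**Theorem 4.1.** *Let site $k$ be excited, let $\mu>0$ be arbitrary, and let $I$ be any window on which $u_k$ has no zero. If $n<J$, the minimum of (4.2) is positive. If $n=J$, the minimum is zero, $\mathcal K$ is invertible, and the algorithm returns $H_k$ and $d_k$ exactly.*

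*Proof.* Let $E=1+D/\mu$, so that $E\mathcal Rf=f$. Then

$$
E^{n+1}x_i=E^{n-i}g_k,\qquad E^{n+1}y_i=E^{n-i}u_k^2 .
$$

The kernel of $E^{n+1}$ is spanned by the functions multiplying the $\pi_i$ in (4.2). Therefore (4.2) vanishes for some $\pi$ if and only if

$$
\hat Q(D)g_k=\hat P(D)u_k^2+c\quad\text{on }I. \tag{4.3}
$$

By Lemma 2.1, equation (4.3) forces $Q_k$ to divide $\hat Q$, which has degree $n$. This is impossible if $n<J$. If $n=J$, then (2.3) shows that (4.3) holds with

$$
\hat Q=\mu^{-J}Q_k,\qquad\hat P=\mu^{-J}P_k,\qquad c=\mu^{-J}d_kQ_k(0). \tag{4.4}
$$

It remains to prove that $\mathcal K$ is invertible when $n=J$. Take a null vector, and apply $E^{J+1}$ to the corresponding vanishing linear combination. This gives $A(D)g_k+B(D)u_k^2+c=0$ with $\deg A<J$. By Lemma 2.1, $A=B=0$ and $c=0$. Hence $\alpha=\beta=0$, and then $\pi=0$. ∎

We now run the algorithm on the fly, with $J$ known. Suppose that the data are continuous functions $\hat u_i$ satisfying

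$$
\sup_{t\ge0}|\hat u_i(t)-u_i(t)|\le\varepsilon,\qquad m-3\le i\le m+2 .
$$

On each window $[r\tau,(r+1)\tau]$, $r=0,1,\dots$, we try the three sites $k=m-1,m,m+1$ with $n=J$. An update is *accepted* if $|\hat u_k|\ge\sigma$ throughout the window and the computed Gram matrix has smallest eigenvalue at least $\sigma$. Both tests use only the data.

**Theorem 4.2.** *Fix $\mu>0$. Suppose that at least one of $\dot u_{m-1},\dot u_m,\dot u_{m+1}$ does not tend to zero as $t\to\infty$. For every sufficiently small $\tau>0$, and then every sufficiently small $\sigma>0$, there are $\varepsilon_0,C>0$ such that the following hold for $0\le\varepsilon\le\varepsilon_0$.*

1. *Infinitely many updates are accepted.*
2. *Every accepted update, at a site $k$, estimates $d_k$ and all $d_{k,j},\gamma_{k,j}$ with error at most $C\varepsilon$.*

*The thresholds and constants may depend on the solution, but not on the window or on the noise.*

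*Proof.* Let $\varepsilon\le\min\{1,\sigma/2\}$. Consider a window on which either $|u_k|\ge\sigma$ or $|\hat u_k|\ge\sigma$. Both functions then have modulus at least $\sigma/2$. The solution is bounded, and $\mathcal R$ has norm at most one on $C(I)$. By (4.1), all $x_i$ and $y_i$ are therefore uniformly bounded, and the noise changes them by $O(\varepsilon)$, uniformly over such windows. It also changes $\mathcal K$ by $O(\varepsilon)$.

*Error bound.* On an accepted window, let $\theta^*$ be the coefficient vector given by (4.4), with $\pi$ chosen so that the noise-free residual vanishes. This uses only (2.3), and does not require the site to be excited. The components $\alpha,\beta,c$ of $\theta^*$ do not depend on the window, and $\pi$ multiplies functions that do not involve the data. Hence the noisy residual at $\theta^*$ has norm $O(\varepsilon)$.

Let $\hat\theta$ be the computed minimizer. The linear combination with coefficients $\hat\theta-\theta^*$ is the orthogonal projection of that residual onto the span of the regressors. Thus $\sigma^{1/2}|\hat\theta-\theta^*|=O(\varepsilon)$.

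The roots of $Q_k$ are simple, real and nonzero, and the residues of $H_k$ are positive. The parameters are therefore smooth functions of $(\alpha,\beta,c)$ near the true value. This proves part 2.

*Acceptance.* Choose times $s_r\to\infty$ at which one fixed derivative among the three stays bounded away from zero. Passing to a subsequence, $(u,v)(s_r)$ converges to a point of the attractor. The solution $(\bar u,\bar v)$ through this point satisfies (A2). By Theorem 2.1, it has an excited site $k$ in the triple.

After shifting all $s_r$ by a constant, we may assume that $\bar u_k$ has no zero on $[0,2\tau_0]$, for some $\tau_0>0$. Let $\tau\le\tau_0$, and let $t_r$ be the multiple of $\tau$ in $[s_r,s_r+\tau)$. Along a further subsequence, $t_r-s_r\to s\in[0,\tau]$, and $u(t_r+\cdot)\to\bar u(s+\cdot)$ uniformly on $[0,\tau]$.

The noise-free Gram matrices on $[t_r,t_r+\tau]$ therefore converge to the Gram matrix of $\bar u$ on $[s,s+\tau]$. The latter is positive definite by Theorem 4.1. For small $\sigma$ and large $r$, both noise-free tests thus hold with $2\sigma$ in place of $\sigma$. The first paragraph of the proof gives part 1 once $\varepsilon_0$ is small. ∎

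**Remark 2.** The hypothesis of Theorem 4.2 holds for some $m$ unless the solution approaches the set of equilibria. The algorithm needs neither an initial guess nor a large value of $\mu$. However, our constants come from compactness and are not explicit. As with any fit by a sum of exponentials, one should expect poor conditioning when $J$ is large or two rates are close.

## 5. Regimes in which recovery fails

### 5.1 Equilibria and monotone solutions

At an equilibrium, $g_k=d_k+H_k(0)u_k^2$. Any change of the fast parameters that preserves the numbers $H_k(0)$ therefore leaves an equilibrium with the same slow variables. Steady data cannot determine the fast layer.

Away from the attractor, it is also not enough for the slow variables to be nonconstant. Take $F=2$, $d_k=1$, $J=3$, and any rates $0<\delta_1<2<\delta_2<4<\delta_3$. At every site set

$$
H(s)=\frac{\delta_1\delta_2\delta_3}{8}\,\frac{(s+2)(s+4)}{(s+\delta_1)(s+\delta_2)(s+\delta_3)} .
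$$

The zeros and poles interlace, so the residues are positive and can be written as $\gamma_j^2$. Define

$$
u_k=1+e^{-2t},\qquad v_{k,j}=-\gamma_j\Big(\frac1{\delta_j}+\frac{2e^{-2t}}{\delta_j-2}+\frac{e^{-4t}}{\delta_j-4}\Big).
$$

The fast equations hold. Since $H(0)=1$ and $H(-2)=H(-4)=0$, we have $g_k=2$, so the slow equations hold too. A three-parameter family of models thus produces the same nonconstant slow variables. In particular, "oscillates" cannot be replaced by "is nonconstant" in (A1).

### 5.2 Large forcing

One might expect stronger forcing to make the model more unsteady. Eventually it has the opposite effect. Write $\Gamma_k=H_k(0)$ and $\Gamma_*=\min_k\Gamma_k$.

**Proposition 5.1.** *There is $F_*$, depending only on $\Gamma_*$ and $\max_kd_k$, such that for $F\ge F_*$ all solutions of (2.1) converge exponentially to the same equilibrium.*

*Proof.* Equilibria are the solutions of

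$$
v_{k,j}=-\frac{\gamma_{k,j}u_k^2}{d_{k,j}},\qquad \Gamma_ku_k^3=b_k-d_ku_k .
$$

On the box where $F/2\le\Gamma_ku_k^3\le3F/2$ for all $k$, we have $0<u_k\le U:=(3F/(2\Gamma_*))^{1/3}$. Take $F$ so large that

$$
U^2+U\max_kd_k\le F/2,\qquad\Gamma_*^{1/3}(F/2)^{2/3}\ge4U. \tag{5.1}
$$

By the first inequality, the map with components $\big((b_k-d_ku_k)/\Gamma_k\big)^{1/3}$ sends the box into itself. Brouwer's theorem gives an equilibrium $(u^*,v^*)$ with $u^*$ in the box.

Put $w=u-u^*$ and $z=v-v^*$. The cubic terms cancel in the energy balance, as in the error estimate of [8], leaving

$$
\begin{aligned}
\frac12\frac d{dt}\big(|w|^2+|z|^2\big)={}&\sum_k\big(u^*_{k+1}w_{k-1}-u^*_{k-1}w_{k-2}\big)w_k-\sum_k\big(d_k+\Gamma_k(u_k^*)^2\big)w_k^2\\
&-\sum_{k,j}\gamma_{k,j}u_k^*w_kz_{k,j}-\sum_{k,j}d_{k,j}z_{k,j}^2 .
\end{aligned}
$$

The first sum is at most $2U|w|^2$. By Young's inequality, the third has modulus at most

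$$
\frac12\sum_k\Gamma_k(u_k^*)^2w_k^2+\frac12\sum_{k,j}d_{k,j}z_{k,j}^2 .
$$

The second inequality in (5.1) gives $\Gamma_k(u_k^*)^2\ge4U$. The right side of the energy balance is therefore at most $-\sum d_kw_k^2-\frac12\sum d_{k,j}z_{k,j}^2$, and Gronwall's inequality finishes the proof. ∎

**Remark 3.** Unsteady attractors do occur at moderate forcing. For $N=40$ and $d_k=1$, the one-layer model has a hyperbolic attracting periodic orbit just beyond its first Hopf bifurcation, which is supercritical [14]. At zero coupling the fast variables decay exponentially, so this orbit is hyperbolic and attracting for (2.1). It persists for small positive couplings, and Theorem 4.2 applies throughout its basin. For these same couplings, Proposition 5.1 shows that raising $F$ far enough destroys identifiability on the attractor.

## 6. Conclusions

With the forcing known, the fast damping rates of the two-layer Lorenz 96 model can be recovered without observing a fast variable. The fast layer triples the highest frequency of a slow variable, while advection can at most double it. This imbalance supplies an excited site in every active triple, and with it an invertible least squares problem.

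When the sites share a fast layer, one excited site determines that layer. When the fast parameters vary freely between sites, Theorem 2.1 guarantees only one site in each active triple. We do not know whether every oscillating site is excited. Explicit bounds for the constants in Theorem 4.2, and a numerical study of the algorithm's conditioning, also remain to be obtained.
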